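# Gradient Descent Ascent with a Lagrangian Oracle: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a min-max Stackelberg game, the minimizing player moves first and thereby restricts the strategies open to the maximizing player. The main theorem of Goktas and Greenwald (2022) concerns a simultaneous gradient descent ascent (GDA) method that is given the optimal Karush–Kuhn–Tucker (KKT) multipliers. It asserts that, in convex-concave games, the method's expected payoff after $T$ iterations is within $O(1/\sqrt T)$ of the equilibrium value. **This theorem is false as stated, so we cannot give a simpler proof of it.** We exhibit a bilinear game with one linear constraint in which the error is at least $1/160$ for every $T\ge100$. We then prove corrected statements from one three-line lemma. The original method satisfies the claimed bounds under explicit extra conditions, and it attains the rate $O(T^{-1/4})$ without them if its step sizes are changed. A two-phase variant computes an $\varepsilon$-Stackelberg equilibrium in $O(1/\varepsilon^2)$ iterations, deterministically, with the original assumptions, oracle and step size.

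## 1 Introduction

Many problems in learning and economics are min-max games in which one player's choice limits the other's. Such a **min-max Stackelberg game** has the form
$$\min_{x\in X}\ \max_{y\in Y(x)}f(x,y),\qquad Y(x)=\{y\in Y: g(x,y)\ge0\}.$$
The outer player minimizes the **value function** $V(x)=\max_{y\in Y(x)}f(x,y)$, whose minimum we denote by $v$.

Goktas and Greenwald [3] propose to solve these games using an oracle for the optimal KKT multipliers $\lambda^*$. In their algorithm, GDALO, the outer player descends the Lagrangian $\mathcal L=f+\lambda^*\cdot g$. At the same time, the inner player ascends $f$ and projects onto its current feasible set. Their main result [3, Theorem 4.4] states that, with step size $1/\sqrt T$, a random one of the first $T$ iterates has expected payoff $v\pm O(1/\sqrt T)$. The next example shows what goes wrong.

**Example 1.1.** Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and let $B$ be the closed unit disc. Take $X=B$ and $Y=B\times[-2,2]$, and write $y=(w,z)$. For a constant $c>0$, let
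$$f(x,y)=\langle x,w\rangle+c\,(z-\operatorname{Re}x),\qquad g(x,y)=\operatorname{Re}x-z .$$
Then $Y(x)=B\times[-2,\operatorname{Re}x]$ and $V(x)=\|x\|$, so $x^*=0$ and $v=0$. The only KKT multiplier is $\lambda^*=c$, which gives $\mathcal L(x,y)=\langle x,w\rangle$. With step size $\eta$, and $\Pi_B$ the projection onto $B$, GDALO reads
$$
\begin{aligned}
x^{(t+1)}&=\Pi_B\big(x^{(t)}-\eta w^{(t)}\big),\\
w^{(t+1)}&=\Pi_B\big(w^{(t)}+\eta x^{(t)}\big),\\
z^{(t+1)}&=\min\big\{z^{(t)}+c\eta,\ \operatorname{Re}x^{(t)}\big\}.
\end{aligned}\tag{1}
$$
If $\|x\|=1$ and $w=-ix$, then $x-\eta w=(1+i\eta)x$ and $w+\eta x=(1+i\eta)w$. After projection, both vectors have been rotated by $\theta=\arctan\eta$. From any such starting point, therefore,
$$x^{(t)}=e^{it\theta}x^{(0)},\qquad w^{(t)}=-ix^{(t)},\qquad f(x^{(t)},y^{(t)})=c\,\big(z^{(t)}-\operatorname{Re}x^{(t)}\big).\tag{2}$$
Once per revolution, the constraint pushes $z$ down to about $-1$. During the next revolution $z$ recovers by at most about $2\pi c$, however small $\eta$ is. Since $\operatorname{Re}x$ averages to nearly zero, for small $c$ the average payoff stays a fixed distance below $v$.

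Theorem 3.3 makes this example quantitative and refutes [3, Theorem 4.4]. Any correction must thus change the hypotheses, the step sizes or the algorithm. We give one correction of each kind.

- **Hypotheses.** The claimed bounds hold, with their exact constants, under the conditions that the original argument uses implicitly (Corollary 3.6).
- **Step sizes.** With a slower outer player, GDALO's expected payoff converges at rate $O(T^{-1/4})$ from every feasible start (Theorem 3.7).
- **Algorithm.** If the outer player commits to its average strategy before the inner player responds, we obtain an $\varepsilon$-Stackelberg equilibrium in $O(1/\varepsilon^2)$ iterations (Theorem 4.1).

The last is our main positive result. It gives the complexity announced in [3] for the whole class of games considered there. Its proof consists of two chains of inequalities, and uses neither a minimax theorem nor the three-player reformulation of [3].

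*Related Work.* Goktas and Greenwald [2] give a nested method that takes $O(1/\varepsilon^3)$ iterations when $V$ is convex. Without an oracle or such an assumption, the problem is NP-hard even for linear constraints [10]. We know of no other proof or earlier refutation of [3, Theorem 4.4].

Our tools are standard. Lemma A.1 is the classical projected-gradient estimate, in the form used by Zinkevich [11]. Nedić and Ozdaglar [9] use it to analyze averaged GDA, and the argument in [3] follows theirs. The closest work to Theorem 4.1 is by Goktas, Zhao and Greenwald [4]. They bound the Lagrangian saddle-point residual of average play (their Theorem 3.4). Separately, for convex $V$, they pair an average outer strategy with a best response (their Theorem 3.1). We join these two ideas through weak duality, which requires no convexity of $V$. The division of time into blocks in Theorem 3.7 comes from two-timescale GDA [6] and non-stationary optimization [1].

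Gradient dynamics are well known to cycle in bilinear games [7]. Mourrat [8] and Ha [5] use periodic orbits to show that GDA can fail under Polyak–Łojasiewicz conditions, and Ha also starts from a planar bilinear game. In convex-concave games with independent strategy sets, however, cycling does not stop the average payoff from converging [9]. Example 1.1 adds a constraint that turns the cycle into a permanent loss.

## 2 Preliminaries

*Notation.* Norms are Euclidean, and $\Pi_C$ is the projection onto a nonempty closed convex set $C$. Sums over $t$ run from $0$ to $T-1$. A bar denotes a time average, as in $\bar x=\frac1T\sum_t x^{(t)}$.

*Problem Definition.* A game consists of nonempty compact convex sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$, an objective $f$, and constraints $g=(g_1,\dots,g_d)$. A profile $(x,y)$ is **feasible** if $y\in Y(x)$. A **best response** to $x$ is a maximizer of $f(x,\cdot)$ over $Y(x)$. A feasible profile is an **$(\varepsilon,\delta)$-Stackelberg equilibrium** if
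$$V(x)-\delta\le f(x,y)\le v+\varepsilon .$$
When $\delta=\varepsilon$ we call it an $\varepsilon$-Stackelberg equilibrium. We fix an exact equilibrium $(x^*,y^*)$, so that $f(x^*,y^*)=v$.

*Mathematical Preliminaries.* The **Lagrangian oracle** supplies KKT multipliers $\lambda^*\ge0$ for the inner problem at $x^*$. Writing $\mathcal L(x,y)=f(x,y)+\lambda^*\cdot g(x,y)$, this means that $\lambda^*\cdot g(x^*,y^*)=0$ and that $y^*$ maximizes $\mathcal L(x^*,\cdot)$ over $Y$. We use only the sign of $\lambda^*$ and the consequence
$$\mathcal L(x^*,y)\le v\qquad\text{for all }y\in Y.\tag{3}$$
In all our counterexamples $x^*$ and $\lambda^*$ are unique, so the oracle has no choice to make.

## 3 Simultaneous GDA with a Lagrangian Oracle

In this section, we refute the claimed guarantee for GDALO and establish what can replace it. Throughout the paper we work under the assumption of [3].

**Assumption 3.1.**

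1. (Slater's condition) For each $x\in X$, some $y\in Y$ has $g_k(x,y)>0$ for all $k$.
2. Each of $f,g_1,\dots,g_d$ is continuous, convex in $x$ and concave in $y$.
3. Their gradients in $x$ are continuous on $X\times Y$.

The statement in [3] also presupposes that the gradients in $y$ exist, and that $\ell_f=\max_{X\times Y}\|\nabla f\|$ and $\ell_{\mathcal L}=\max_{X\times Y}\|\nabla\mathcal L\|$ are finite. We adopt the same conventions.

> **Algorithm 1: GDALO [3]**
>
> **Inputs:** the game, $\lambda^*$, $\eta_x$, $\eta_y$, $T$, and $(x^{(0)},y^{(0)})\in X\times Y$.
>
> 1. For $t=0,\dots,T-1$, set
> $$x^{(t+1)}=\Pi_X\big(x^{(t)}-\eta_x\nabla_x\mathcal L(x^{(t)},y^{(t)})\big),$$
> $$y^{(t+1)}=\Pi_{Y(x^{(t)})}\big(y^{(t)}+\eta_y\nabla_y f(x^{(t)},y^{(t)})\big).$$
> 2. Return $(\hat x,\hat y)=(x^{(t)},y^{(t)})$ for a uniformly random $t\in\{0,\dots,T-1\}$.

The pseudocode in [3] omits the symbol $\nabla_x$, which its proof restores. It also samples from indices $1,\dots,T$. That shift changes the expected payoff by $O(1/T)$, and our counterexamples apply under either convention.

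**Claim 3.2** ([3, Theorem 4.4]). *If $\eta_x=\eta_y=1/\sqrt T$, then*
$$-\frac{\|y^{(0)}-y^*\|^2+\ell_f^2}{2\sqrt T}\ \le\ \mathbb E[f(\hat x,\hat y)]-v\ \le\ \frac{\|x^{(0)}-x^*\|^2+\ell_{\mathcal L}^2}{2\sqrt T}.\tag{4}$$

The game in Example 1.1 satisfies Assumption 3.1: its functions are affine in each player's strategy, and $z=-2$ is always strictly feasible. Its value function is even convex. The proofs for this section are in Appendix A.

**Theorem 3.3.** *Run GDALO on Example 1.1 with $c=1/40$ and $\eta_x=\eta_y=1/\sqrt T$, from the feasible profile $x^{(0)}=-1$, $y^{(0)}=(i,-1)$. For every $T\ge100$,*
$$\mathbb E[f(\hat x,\hat y)]-v\ =\ f(\bar x,\bar y)-v\ \le\ -\frac1{160}.$$

Neither the game nor the starting point depends on $T$. Hence the lower bound in (4) is false, and so is any replacement that tends to zero.

The theorem also settles the question of average-iterate convergence, which [3] leaves open. Since $V(\bar x)\ge v$, the profile $(\bar x,\bar y)$ is not an $(\varepsilon,\delta)$-Stackelberg equilibrium for any $\delta<1/160$.

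The upper bound in (4) fails too, though only in its constant.

**Example 3.4.** In Example 1.1 take $c=6$ and $T=3$, so that $\theta=\pi/6$. Start from the feasible profile $x^{(0)}=1$, $y^{(0)}=(-i,1)$. For $t=0,1,2,3$, equations (1) and (2) give
$$\operatorname{Re}x^{(t)}=1,\ \tfrac{\sqrt3}2,\ \tfrac12,\ 0\qquad\text{and}\qquad z^{(t)}=1,\ 1,\ \tfrac{\sqrt3}2,\ \tfrac12 .$$
The expected payoff is $1$, or $2$ if indices $1,2,3$ are sampled. But $\ell_{\mathcal L}^2=2$, so the upper bound in (4) equals $\sqrt3/2$.

Three steps of the argument in [3, Appendix C] are unjustified.

1. Part (b) of its first lemma assumes that projecting onto $Y(x^{(t)})$ does not increase the distance to any point of $Y$. This is guaranteed only for points of $Y(x^{(t)})$.
2. It takes $g(x^{(t)},y^{(t)})\ge0$, whereas the update gives $g(x^{(t-1)},y^{(t)})\ge0$.
3. Its lower bound is derived for a best response to $\bar x$, but is stated with $y^*$.

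Keeping track of these points gives the following bounds.

**Theorem 3.5.** *For any $\eta_x,\eta_y>0$, GDALO satisfies:*

*(a)*
$$\mathbb E[f(\hat x,\hat y)]-v\le\frac{\|x^{(0)}-x^*\|^2}{2\eta_xT}+\frac{\eta_x\ell_{\mathcal L}^2}2+\Delta,\qquad\text{where }\Delta=-\mathbb E[\lambda^*\cdot g(\hat x,\hat y)].$$
*If the initial profile is feasible, then $\Delta\le\eta_x\ell_{\mathcal L}(\ell_{\mathcal L}+\ell_f)$.*

*(b) If $u\in Y(x^{(t)})$ for all $t<T$, then*
$$\mathbb E[f(\hat x,\hat y)]\ge f(\bar x,u)-\frac{\|y^{(0)}-u\|^2}{2\eta_yT}-\frac{\eta_y\ell_f^2}2 .$$

Substituting $\eta_x=\eta_y=1/\sqrt T$ and $u=y^*$ recovers the constants of Claim 3.2.

**Corollary 3.6.** *Let $\eta_x=\eta_y=1/\sqrt T$. The upper bound in (4) holds if $\lambda^*=0$ or if every iterate is feasible. The lower bound holds if $y^*\in Y(x^{(t)})$ for all $t<T$ and $f(\bar x,y^*)\ge v$.*

For instance, both bounds hold when $Y(x)=Y$ for all $x$ and $(x^*,y^*)$ is a saddle point of $f$. In general, a suitable $u$ need not exist for the whole run. One does exist over any stretch in which the outer player moves little, which yields a slower guarantee without extra conditions on the game.

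**Theorem 3.7.** *Let $T$ be a perfect square, $\eta_x=T^{-3/4}$ and $\eta_y=T^{-1/4}$. From any feasible initial profile, GDALO satisfies*
$$\big|\mathbb E[f(\hat x,\hat y)]-v\big|=O(T^{-1/4}),$$
*with a constant that depends only on the game and $\lambda^*$.*

## 4 GDA with a Final Response

In this section, we recover the rate $O(1/\sqrt T)$ for every game that satisfies Assumption 3.1. GDALO fails because the inner player's feasible set keeps moving. We therefore determine the outer strategy first, and only then enforce the constraints.

> **Algorithm 2: Lagrangian GDA with a Final Response**
>
> **Inputs:** the game, $\lambda^*$, $T$, and $(x^{(0)},y^{(0)})\in X\times Y$. Let $\eta=1/\sqrt T$.
>
> 1. For $t=0,\dots,T-1$, set
> $$x^{(t+1)}=\Pi_X\big(x^{(t)}-\eta\nabla_x\mathcal L(x^{(t)},y^{(t)})\big),$$
> $$y^{(t+1)}=\Pi_Y\big(y^{(t)}+\eta\nabla_y\mathcal L(x^{(t)},y^{(t)})\big).$$
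> 2. Set $u^{(0)}=\Pi_{Y(\bar x)}(y^{(0)})$. For $t=0,\dots,T-1$, set
> $$u^{(t+1)}=\Pi_{Y(\bar x)}\big(u^{(t)}+\eta\nabla_y f(\bar x,u^{(t)})\big).$$
> 3. Return $(\bar x,\bar u)$.

Step 1 is the Lagrangian GDA (LGDA) of [3]. Step 2 is the inner loop of [2], run only once. The two loops are consecutive, so the algorithm takes $2T$ iterations, and it needs the same kinds of gradients and projections as GDALO. Only its first phase is simultaneous. The following theorem is proved in Appendix B.

**Theorem 4.1.** *Let $y^\dagger$ be any best response to $\bar x$, and put*
$$\varepsilon_T=\frac{\|x^{(0)}-x^*\|^2+\|y^{(0)}-y^\dagger\|^2+\ell_{\mathcal L}^2}{2\sqrt T},\qquad \delta_T=\frac{\|y^{(0)}-y^\dagger\|^2+\ell_f^2}{2\sqrt T}.$$
*The output of Algorithm 2 is feasible and satisfies*
$$v-\delta_T\ \le\ V(\bar x)-\delta_T\ \le\ f(\bar x,\bar u)\ \le\ V(\bar x)\ \le\ v+\varepsilon_T .\tag{5}$$
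*In particular, it is an $(\varepsilon_T,\delta_T)$-Stackelberg equilibrium, and $O(1/\varepsilon^2)$ iterations suffice for an $\varepsilon$-Stackelberg equilibrium.*

The constants differ from those in (4) in two ways: $y^\dagger$ replaces $y^*$, and the upper bound has one more squared distance. All the distances are bounded by the diameters of $X$ and $Y$.

In other respects (5) says more than (4). It is deterministic, and it shows that each player's strategy is nearly optimal, whereas (4) concerns only an expected payoff.

One might hope to skip step 2 when $f$ is strictly concave in $y$. For that case, [3, Theorem 4.3] asserts that LGDA alone gives $|f(\bar x,\bar y)-v|=O(1/\sqrt T)$. This rate is also incorrect.

**Example 4.2.** Let $X=[-\frac12,\frac12]$, $Y=[-1,1]$, $f(x,y)=x^2-y^4/4+y-x$ and $g(x,y)=x-y$. Assumption 3.1 holds, and $f$ is strictly concave and increasing in $y$. Hence $V(x)=x^2-x^4/4$, the equilibrium is $(0,0)$, and $v=0$. The multiplier is $\lambda^*=1$, so $\mathcal L=x^2-y^4/4$.

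Start LGDA at $(0,-\frac12)$. Then $x^{(t)}=0$, and $s_t=-y^{(t)}\in(0,\frac12]$ satisfies $s_{t+1}=s_t(1-\eta s_t^2)$. Since $(1-a)^{-2}\le1+4a$ for $a\in[0,\frac14]$, we have $s_{t+1}^{-2}\le s_t^{-2}+4\eta$. Thus $s_t^{-2}\le4+4\sqrt T\le9\sqrt T$ for $t\le T$, and
$$f(\bar x,\bar y)-v\le\bar y\le-\tfrac13T^{-1/4}.$$

## 5 Conclusion

The guarantee stated for GDALO in [3] is false, because a moving constraint can repeatedly undo the inner player's progress. The complexity bound it was meant to establish is true. Given the optimal multipliers, two consecutive gradient loops find an $\varepsilon$-Stackelberg equilibrium in $O(1/\varepsilon^2)$ iterations.

We leave two questions open. We do not know whether other step sizes improve the rate in Theorem 3.7. Also, the Fisher market corollary in [3] is deduced from Claim 3.2 and so is left without proof. Our counterexample is not a Fisher market and does not decide it.

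## A Omitted Proofs for Section 3

**Proof of Theorem 3.3.** Since $w^{(0)}=-ix^{(0)}$, equation (2) applies and $\operatorname{Re}x^{(t)}=-\cos t\theta$. As $\eta=1/\sqrt T\le1$, we have $0<\theta\le\pi/4$. Convexity of the tangent then gives $\eta=\tan\theta\le4\theta/\pi$.

We first show that $z^{(t)}\le-\frac12$ for all $t$. This holds for $z^{(0)}$. Given $t\ge0$, let $k=\lfloor t\theta/(2\pi)\rfloor$, and let $s=\lceil2\pi k/\theta\rceil$ be the first index of the current revolution. Then
$$0\le s\le t,\qquad 0\le s\theta-2\pi k<\theta,\qquad (t-s)\theta<2\pi .$$
By (1), $z^{(s+1)}\le\operatorname{Re}x^{(s)}\le-\cos\theta$, and $z$ grows by at most $c\eta$ per step. Therefore
$$z^{(t+1)}\le-\cos\theta+(t-s)c\eta\le-\frac1{\sqrt2}+8c<-\frac12 .$$

Next, $\sin\theta=1/\sqrt{T+1}$. Summing a geometric series gives, for $T\ge100$,
$$\|\bar x\|=\frac{|1-e^{iT\theta}|}{T\,|1-e^{i\theta}|}\le\frac2{T\sin\theta}=\frac{2\sqrt{T+1}}T\le\frac14 .$$

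Finally, $\bar w=-i\bar x$ is orthogonal to $\bar x$. Together with (2), this yields
$$\mathbb E[f(\hat x,\hat y)]=f(\bar x,\bar y)=c\,(\bar z-\operatorname{Re}\bar x)\le\frac1{40}\Big(-\frac12+\frac14\Big)=-\frac1{160}.$$
Since $v=0$, the theorem follows. ∎

All of our positive results rest on the following estimate.

**Lemma A.1.** *For $0\le t<T$, let $p^{(t+1)}=\Pi_{C_t}(p^{(t)}-\eta d^{(t)})$, where $C_t$ is closed and convex, $\eta>0$ and $\|d^{(t)}\|\le\ell$. If $p$ lies in every $C_t$, then*
$$\frac1T\sum_t\langle d^{(t)},p^{(t)}-p\rangle\le\frac{\|p^{(0)}-p\|^2}{2\eta T}+\frac{\eta\ell^2}2 .$$

**Proof.** The map $\Pi_{C_t}$ is nonexpansive and fixes $p$, so
$$\|p^{(t+1)}-p\|^2\le\|p^{(t)}-p\|^2-2\eta\langle d^{(t)},p^{(t)}-p\rangle+\eta^2\ell^2 .$$
Sum over $t$ and divide by $2\eta T$. ∎

**Proof of Theorem 3.5.** (a) By (3) and convexity in $x$,
$$\mathcal L(x^{(t)},y^{(t)})-v\le\mathcal L(x^{(t)},y^{(t)})-\mathcal L(x^*,y^{(t)})\le\langle\nabla_x\mathcal L(x^{(t)},y^{(t)}),\,x^{(t)}-x^*\rangle .$$
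Average over $t$, apply Lemma A.1, and substitute $\mathcal L=f+\lambda^*\cdot g$. This gives the first inequality.

To bound $\Delta$, note that $h=\lambda^*\cdot g=\mathcal L-f$ is $(\ell_{\mathcal L}+\ell_f)$-Lipschitz in $x$. For $t\ge1$, the updates give $h(x^{(t-1)},y^{(t)})\ge0$ and $\|x^{(t)}-x^{(t-1)}\|\le\eta_x\ell_{\mathcal L}$. Hence
$$-h(x^{(t)},y^{(t)})\le\eta_x\ell_{\mathcal L}(\ell_{\mathcal L}+\ell_f).$$
A feasible start gives the same bound at $t=0$.

(b) By convexity in $x$ and then concavity in $y$,
$$f(\bar x,u)-\mathbb E[f(\hat x,\hat y)]\le\frac1T\sum_t\big[f(x^{(t)},u)-f(x^{(t)},y^{(t)})\big]\le\frac1T\sum_t\langle-\nabla_yf(x^{(t)},y^{(t)}),\,y^{(t)}-u\rangle .$$
Apply Lemma A.1 with $C_t=Y(x^{(t)})$ and $p=u$. ∎

**Proof of Theorem 3.7.** The upper bound follows from Theorem 3.5(a).

For the lower bound, put $r=T^{-1/4}$ and $N=\sqrt T$. Let $D$ be the diameter of $Y$, and let $G$ bound every $\|\nabla_xg_k\|$. By Slater's condition, continuity and compactness,
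$$\sigma=\min_{x\in X}\max_{y\in Y}\min_k g_k(x,y)>0 .$$
Since $f$ is bounded, we may assume that $T$ is large enough that $\alpha=G\ell_{\mathcal L}r/\sigma\le1$.

Divide the run into $N$ blocks of $N$ iterations, and consider the block that starts at time $s$. Throughout it, $\|x^{(t)}-x^{(s)}\|\le N\eta_x\ell_{\mathcal L}=\ell_{\mathcal L}r$. Choose a best response $b$ to $x^{(s)}$ and a point $q\in Y$ with $g_k(x^{(s)},q)\ge\sigma$ for all $k$. Set $u=(1-\alpha)b+\alpha q$. By concavity, for every $k$ and every $t$ in the block,
$$g_k(x^{(t)},u)\ge g_k(x^{(s)},u)-G\ell_{\mathcal L}r\ge\alpha\sigma-G\ell_{\mathcal L}r=0 .$$

Theorem 3.5(b) therefore applies to the block, viewed as a run of length $N$. Writing $\tilde x$ for the block's average outer strategy, the block's average payoff is at least
$$f(\tilde x,u)-\frac{(D^2+\ell_f^2)\,r}2\ \ge\ V(x^{(s)})-\ell_f(\ell_{\mathcal L}r+\alpha D)-\frac{(D^2+\ell_f^2)\,r}2\ \ge\ v-O(r).$$
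Averaging over the blocks completes the proof. ∎

## B Omitted Proofs for Section 4

**Proof of Theorem 4.1.** Step 1 is the iteration of Lemma A.1 on $X\times Y$, with $p^{(t)}=(x^{(t)},y^{(t)})$ and $d^{(t)}=(\nabla_x\mathcal L,-\nabla_y\mathcal L)(p^{(t)})$. Taking $p=(x^*,y^\dagger)$,
$$
\begin{aligned}
V(\bar x)-v&\le\mathcal L(\bar x,y^\dagger)-v&&\text{since }\lambda^*\cdot g(\bar x,y^\dagger)\ge0\\
&\le\frac1T\sum_t\big[\mathcal L(x^{(t)},y^\dagger)-\mathcal L(x^*,y^{(t)})\big]&&\text{by convexity in }x\text{ and (3)}\\
&\le\frac1T\sum_t\langle d^{(t)},p^{(t)}-p\rangle&&\text{by the gradient inequalities at }p^{(t)}\\
&\le\varepsilon_T&&\text{by Lemma A.1.}
\end{aligned}
$$

Step 2 is the iteration of Lemma A.1 on the fixed convex set $Y(\bar x)$. This set contains $y^\dagger$, so $\|u^{(0)}-y^\dagger\|\le\|y^{(0)}-y^\dagger\|$. Concavity in $y$ and the lemma give
$$V(\bar x)-f(\bar x,\bar u)\le\frac1T\sum_t\big[f(\bar x,y^\dagger)-f(\bar x,u^{(t)})\big]\le\frac1T\sum_t\langle-\nabla_yf(\bar x,u^{(t)}),\,u^{(t)}-y^\dagger\rangle\le\delta_T .$$

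Finally, $\bar u\in Y(\bar x)$ by convexity, so the output is feasible and $f(\bar x,\bar u)\le V(\bar x)$. As $v\le V(\bar x)$ by definition, (5) follows. ∎
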